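# Packing Multicast Trees in Networks with Small Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saad, Terlaky, Vannelli and Zhang study the problem of serving a maximum weight set of multicast requests by Steiner trees in a capacitated network. Their rounding of the linear programming (LP) relaxation loses a power of the number of links. We ask what the true loss is in a network with $n$ vertices. For undirected networks with integer capacities at least $c$, where $c$ is fixed, we show that the worst-case integrality gap is $\Theta(n^{1/(c+1)})$, and we give a randomized algorithm attaining this ratio. In particular, the $O(\sqrt n)$ bound for edge-disjoint paths extends to weighted requests with any number of terminals. In directed networks the exponent of the gap is $1/c$ instead. In both cases, approximation with a smaller exponent is NP-hard. Our main tool is a rerouting theorem that uses $s+2$ edge-disjoint spanning trees to remove local congestion $s$. It also shows that, for undirected networks with minimum cut at least a fixed $\lambda\ge 6$, the exponent lies between $1/(\lfloor\lambda/2\rfloor+1)$ and $1/(\lfloor\lambda/2\rfloor-1)$. The algorithms extend to multicast routing and wavelength assignment, with ratios independent of the number of wavelengths.

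## 1 Introduction

A multicast session is of value only if all of its participants are connected. When bandwidth is scarce, the operator must decide which sessions to admit and which tree to give to each of them. Capacities in this setting can be very small. For instance, an optical link with one fiber carries only one tree on each wavelength.

We consider the *Steiner tree packing problem* of Saad, Terlaky, Vannelli and Zhang [19]. The input is an undirected network with $n$ vertices and $m$ capacitated links, together with weighted sets of terminals, called *requests*. One seeks trees for a maximum weight subset of the requests that together respect the capacities. In [19] the LP-relaxation is solved up to a constant factor. The solution is then scaled down by a factor of order $m^{1/c}$, where $c$ is the minimum capacity, and rounded at random.

General methods for packing integer programs [5, 6, 21] reduce this loss to $O(\min\{m^{1/(c+1)},n^{1/c}\})$. For $c=1$ this is still linear in $n$ on dense networks. In the other direction, a star encodes set packing, which gives a gap of $\Omega(n^{1/(c+1)})$ and a corresponding hardness result [9, 14]. Packing Steiner trees in directed networks was studied by Cheriyan and Salavatipour [12], who obtain the ratio $O(m^{1/2+\varepsilon})$.

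More is known when every request has two terminals. Chekuri, Khanna and Shepherd [10] proved an $O(\sqrt n)$ bound for edge-disjoint paths in undirected graphs. Polylogarithmic ratios are known with congestion two [13], and when the minimum cut is $\Omega(\log^5 n)$ [18]. These algorithms may discard most of the terminal pairs, so they do not apply directly to a request whose terminals must all be connected.

The general packing bounds treat a tree as an arbitrary set of links. However, a network with many more links than vertices has well connected parts, in which trees might be moved out of each other's way. This raises a question that we have not found in the literature: *can any network on $n$ vertices be substantially worse for multicast packing than a star?*

Our results are as follows. For undirected networks the answer is no: for every fixed $c$ and arbitrary weights, we round the relaxation with loss $O(n^{1/(c+1)})$. For directed networks the answer is yes: the worst-case gap is $n^{1/c-o(1)}$, and approximation within $n^{1/c-\varepsilon}$ is NP-hard. Thus with unit capacities the two gaps are $\Theta(\sqrt n)$ and $n^{1-o(1)}$. We also show that edge connectivity can replace capacity in undirected networks. If the minimum cut is at least a fixed $\lambda\ge6$, the loss is at most $n^{1/(\lfloor\lambda/2\rfloor-1)}$ times a polylogarithmic factor. Together with a lower bound, this determines the exponent as $2/\lambda+O(1/\lambda^2)$.

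Section 2 gives the formulation and three standard tools. Section 3 proves the rerouting theorem, and Section 4 derives the approximation algorithms. Section 5 contains the lower bounds and the directed case. Section 6 treats wavelength assignment, and Section 7 concludes.

## 2 Mathematical Programming Formulation

The network is a simple undirected graph $G$ on $n$ vertices, and each of its $m$ *links* $e$ has a positive integer capacity $c_e$. The requests are vertex sets $S_1,\dots,S_K$ with positive weights $w_k$. Components can be treated separately, so we assume that $G$ is connected. In particular, a request of maximum weight $w_{\max}$ can always be served on its own. Let $\mathcal T_k$ be the set of trees containing $S_k$. The integer program of [19] is

$$
\begin{array}{rll}
\max & w(x)=\sum_{k} w_k\sum_{T\in\mathcal T_k}x_k(T) &\\
\text{s.t.} & \sum_k\sum_{T\in\mathcal T_k:\,e\in T}x_k(T)\le c_e, & \text{for every link } e;\\
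& \sum_{T\in\mathcal T_k}x_k(T)\le 1, & k=1,\dots,K;\\
& x_k(T)\in\{0,1\}. &
\end{array}\tag{1}
$$

A *fractional packing* is a solution of the relaxation with $x\ge0$, and $LP$ denotes the optimal value of this relaxation. The *mass* of a set of trees is the sum of their variables. We say that an algorithm has *LP-ratio* $\rho$ if it runs in expected polynomial time and returns a feasible solution of (1) with expected weight at least $LP/\rho$. This bounds both the approximation ratio and the integrality gap.

We first remove the dependence on $K$.

**Lemma 2.1** *In polynomial time one can find an integral packing $x'$ and a fractional packing $x$ of polynomial support such that $w(x')+w(x)\ge LP/4$ and $x$ involves at most $n^2$ requests.*

**Proof:** By [19, Theorem 4.1], used with $\varepsilon=1/2$ and a 2-approximate Steiner tree solver, we can find a fractional packing of polynomial support and weight at least $LP/4$. Restrict the relaxation to this support and compute an optimal vertex. The number of its positive variables is at most $m$ plus the number of tight request constraints.

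Let $x'$ consist of the variables equal to 1, and let $x$ consist of the others. A request in $x'$ has one positive variable and one tight constraint. A request in $x$ either has at least two positive variables, or has one and is not tight. Hence $x$ involves at most $m\le n^2$ requests. □

It remains to round $x$. Keep only its requests and lower every capacity to $\min\{c_e,n^2\}$. The packing $x$ stays feasible. Replace each link $e$ by $c_e$ parallel *edges*, obtaining a multigraph $\widehat G$ with at most $n^4$ edges.

We lift $x$ to $\widehat G$. For $\theta\in(0,1]$, let $T^\theta$ use copy number $\lceil\theta c_e\rceil$ of each link $e\in T$, and spread $x_k(T)$ uniformly over $\theta$. The support remains polynomial, and

$$\text{the trees containing any given edge of } \widehat G \text{ have mass at most } 1. \tag{2}$$

Edge-disjoint subgraphs of $\widehat G$ that connect distinct requests yield a solution of (1).

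The next lemma is the decomposition into strong components used by Benczúr and Karger [8]. We combine it with the theorem of Tutte and Nash-Williams: a $2q$-edge-connected multigraph has $q$ edge-disjoint spanning trees, which can be found in polynomial time [20].

**Lemma 2.2** *For every integer $q\ge1$, the vertices of $\widehat G$ can be partitioned in polynomial time so that each part induces a graph with $q$ edge-disjoint spanning trees, and at most $2qn$ edges join different parts.*

**Proof:** While some part induces a graph with a cut of fewer than $2q$ edges, split the part along this cut. There are fewer than $n$ splits. Each final part is a single vertex or is $2q$-edge-connected. □

The last tool is randomized rounding with alterations [5]. Suppose that we are given a family of edge sets $Z$, called *zones*, each with an integer bound $b_Z\ge1$. For $\alpha\ge1$, define the *risk* of a tree by

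$$
r(T)=\sum_{Z:\,Z\cap T\ne\emptyset}\left(\frac{3|Z|}{\alpha b_Z}\right)^{b_Z}.
$$

**Lemma 2.3** *One can randomly select at most one tree per request so that every zone $Z$ meets at most $b_Z$ selected trees. Each pair $(k,T)$ with $r(T)\le1/2$ is selected with probability at least $x_k(T)/(2\alpha)$.*

**Proof:** Each request $k$ independently draws at most one tree, taking $T$ with probability $x_k(T)/\alpha$. Discard a drawn tree if it meets a zone $Z$ that meets at least $b_Z$ other drawn trees. The remaining trees respect all bounds.

By (2), the probabilities that the individual requests draw a tree meeting $Z$ sum to at most $|Z|/\alpha$. Hence, given that $k$ draws $T$, the probability that at least $b_Z$ other drawn trees meet $Z$ is at most

$$
\frac{(|Z|/\alpha)^{b_Z}}{b_Z!}\le\left(\frac{3|Z|}{\alpha b_Z}\right)^{b_Z}.
$$

So $T$ is discarded with conditional probability at most $r(T)$. □

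## 3 Rerouting in Well Connected Graphs

In this section $n$ exceeds an absolute constant, and $s$ is an integer with $1\le s\le\ln n$. We consider a multigraph $H=(V,E)$ with at most $n$ vertices and with $s+2$ edge-disjoint spanning trees. We assume $|V|\ge2$, since otherwise there is nothing to reroute. For $F\subseteq E$ and $\emptyset\ne U\subsetneq V$, let $d_F(U)$ be the number of edges of $F$ with exactly one end in $U$.

We first divide $H$ into $s$ layers, each of which can carry the whole of $H$ with polylogarithmic congestion. Rao and Zhou [18] obtain layers by colouring edges at random when the minimum cut is polylogarithmic. With constant connectivity, random colour classes need not even be connected. We therefore give every layer a spanning tree, which handles the small cuts. The tree also controls the union bound, since cuts can be counted by their intersections with it, as in [15].

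Call a random subset $R$ of a set $F$ a *$p$-sample* if

$$
\Pr\big[\,|R\cap D|\le p|D|/2\,\big]\le \exp(-p|D|/8)\qquad\text{for every }D\subseteq F .
$$

By the Chernoff bound, independent sampling with probability $p$ gives a $p$-sample.

**Lemma 3.1** *Fix a spanning tree $T$ and a set $F\subseteq E$, and let $R$ be a $p$-sample of $F$. With probability at least $1-2n^{-2}$, every cut satisfies*

$$
d_F(U)\le \frac{24\ln n}{p}\,\big(d_T(U)+d_R(U)\big).
$$

**Proof:** A cut is determined by the nonempty set of edges that it shares with $T$. Thus at most $n^a$ cuts have $d_T(U)=a$. For such a cut the claim is immediate if $d_F(U)\le 24a\ln n/p$. Otherwise $d_R(U)>p\,d_F(U)/2$ except with probability $n^{-3a}$, and this inequality also implies the claim. The total probability of failure is at most $\sum_{a\ge1}n^{-2a}\le2n^{-2}$. □

The spanning trees of the layers must not together use up nearly all of some cut. We ensure this by choosing them at random, in the spirit of the thin tree construction of [2]. We use *swap rounding*, due to Chekuri, Vondrák and Zenklusen [11, Theorem 1.1 and Corollary 1.2]. Given a convex combination of bases of a matroid in which every element has total coefficient $p$, swap rounding returns in polynomial time a random base that is a $p$-sample of the ground set.

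**Lemma 3.2** *In randomized polynomial time one can partition $E$ into $E_1,\dots,E_s$ so that, with probability at least $1-2(s+1)n^{-2}$,*

$$
d_E(U)\le 1200\,s^2\ln^2 n\cdot d_{E_j}(U)\qquad\text{for all } U \text{ and } j. \tag{3}
$$

**Proof:** Let $T_0,T_1,\dots,T_{s+1}$ be edge-disjoint spanning trees, and put $W=T_1\cup\dots\cup T_{s+1}$. The subsets of $W$ that are unions of $s$ forests form a matroid $M$, with a polynomial time algorithm for testing independence and finding the forests [20]. Its bases are the unions of $s$ edge-disjoint spanning trees in $W$. In particular, $T_1,\dots,T_{s+1}$ are bases of the dual matroid.

Apply swap rounding to the uniform combination of these dual bases. We obtain a $1/(s+1)$-sample $R$ of $W$ such that $W\setminus R$ is a union of edge-disjoint spanning trees $B_1,\dots,B_s$. Let $Q=E\setminus(B_1\cup\dots\cup B_s)$. This set contains the disjoint sets $T_0$ and $R$. Lemma 3.1, applied to $T_0$, $W$ and $R$, gives $d_W(U)\le24(s+1)\ln n\cdot d_Q(U)$. Since $E=W\cup Q$,

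$$
d_E(U)\le25(s+1)\ln n\cdot d_Q(U). \tag{4}
$$

Now fix $B_1,\dots,B_s$. Place each edge of $Q$ independently and uniformly in one of the sets $Q_1,\dots,Q_s$, and let $E_j=B_j\cup Q_j$. Lemma 3.1, applied to $B_j$, $Q$ and $Q_j$, gives

$$
d_Q(U)\le24s\ln n\cdot d_{E_j}(U). \tag{5}
$$

Inequalities (4) and (5) imply (3). Lemma 3.1 was used $s+1$ times, which gives the stated probability. □

The recent construction of strong thin trees [17] could replace the first half of this proof, but it would require a constant multiple of $s$ spanning trees. Spending only two extra trees is what gives the sharp leading term $2/\lambda$ in the exponent.

**Lemma 3.3** *There is an absolute constant $C$ such that, for $\kappa=(C\ln n)^5$, the following can be found in expected polynomial time: a partition $E_1,\dots,E_s$ of $E$, and for each $j$ and each $e\in E$ a path $P_j(e)\subseteq E_j$ joining the ends of $e$, such that every edge lies on at most $\kappa$ of these paths.*

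**Proof:** We use the flow-cut theorem of [3, 16]. It states that if every cut of an undirected graph has capacity at least the demand that it separates, then all demands can be routed fractionally with congestion $O(\log n)$.

When (3) holds, we can therefore send one unit of flow inside $E_j$ between the ends of every $e\in E$ simultaneously, with at most $\kappa_0=O(s^2\ln^3 n)$ units on each edge. Such flows are found by linear programming. We take $\kappa_0$ to be an integer with $\kappa_0\ge9\ln n$.

Choose each $P_j(e)$ independently from a decomposition of its flow into simple paths. A class of $\mu$ parallel edges of $E_j$ is used by at most $\kappa_0\mu$ paths in expectation. It is used by more than $2\kappa_0\mu$ paths with probability at most $\exp(-\kappa_0\mu/3)\le n^{-3}$, and there are at most $sn^2$ classes in all layers together. If no class is overloaded, spread the paths evenly within each class. Every edge then lies on at most $2\kappa_0\le\kappa$ paths.

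The whole procedure succeeds with probability at least $1/2$. Its outcome can be checked, so we repeat it until it succeeds. □

Now suppose that we are given edge sets $F_1,\dots,F_N\subseteq E$, which may overlap. The algorithm in Table 1 moves them all into the first layer, where each contested edge goes to the claimant with the smallest index. Every other claimant treats the lost edge as a new demand and passes it on to the next layer.

```
D_i^0 = F_i and F'_i = ∅ for i = 1, ..., N;
for j = 1, ..., s do
   each i claims every edge of the paths P_j(e), e ∈ D_i^{j−1};
   each claimed edge is added to F'_i for its smallest claimant i;
   D_i^j = the edges that i claimed in this round but did not receive;
end do
```

Table 1: The rerouting algorithm.

A demand can survive $j$ rounds only if $j+1$ different sets $F_i$ meet a common small zone. This holds however long the paths $P_j(e)$ are, and it leads to the following theorem.

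**Theorem 3.1** *Let $\Delta=(C\ln n)^{5s}$. In expected polynomial time one can find at most $|E|$ zones in $H$, each with at most $\Delta$ edges, having the following property. If every zone meets at most $s$ of the sets $F_1,\dots,F_N\subseteq E$, then one can find in polynomial time pairwise disjoint sets $F'_1,\dots,F'_N\subseteq E$ such that $F'_i$ connects the two ends of every edge of $F_i$.*

**Proof:** Take the layers and paths of Lemma 3.3. Put $E_0=E$ and $Z_0(e)=\{e\}$ for $e\in E_0$. For $1\le j\le s$ and $g\in E_j$, define

$$
Z_j(g)=\bigcup\,\{Z_{j-1}(e):\ e\in E_{j-1},\ g\in P_j(e)\}.
$$

By induction, $|Z_j(g)|\le\kappa^j$. The zones are the sets $Z_s(g)$ with $g\in E_s$. They do not depend on the sets $F_i$.

Run the algorithm of Table 1. The sets $F'_i$ are pairwise disjoint, because the layers are disjoint and each edge of a layer is given out at most once. In round $j$, each edge $e\in D_i^{j-1}$ is replaced by the path $P_j(e)$, which lies in $F'_i\cup D_i^j$. Hence after round $j$ the set $F'_i\cup D_i^j$ connects the ends of every edge of $F_i$. It remains to show that every $D_i^s$ is empty.

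We claim that if $g\in D_i^j$, then $Z_j(g)$ meets $F_i$ and at least $j$ sets of smaller index. This is clear for $j=0$. Let $j\ge1$, and let $h<i$ be the index that received $g$. Both $i$ and $h$ claimed $g$, so there are $e\in D_i^{j-1}$ and $f\in D_h^{j-1}$ with $g\in P_j(e)\cap P_j(f)$. Therefore

$$
Z_j(g)\supseteq Z_{j-1}(e)\cup Z_{j-1}(f).
$$

By induction, $Z_{j-1}(e)$ meets $F_i$, while $Z_{j-1}(f)$ meets $F_h$ and at least $j-1$ sets of index smaller than $h$. This proves the claim.

An edge of $D_i^s$ would thus give a zone meeting $s+1$ of the sets, contrary to the hypothesis. □

## 4 Approximation Algorithms for Steiner Tree Packing

We now round the packing $x$ of Section 2. Each algorithm returns the best of three solutions: $x'$, a single request of weight $w_{\max}$, and the rounded solution. Since $w(x)\le n^2w_{\max}$, we may assume that $n$ is large.

For constant $q$, all but $O(n)$ edges lie inside the parts given by Lemma 2.2. Theorem 3.1 lets these inner edges behave as if their capacity were much larger than $c$. Only the remaining $O(n)$ edges then determine the loss.

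**Theorem 4.1** *For every fixed integer $c\ge1$, the Steiner tree packing problem in undirected networks with all capacities at least $c$ has an algorithm of LP-ratio $O(n^{1/(c+1)})$.*

**Proof:** Set

$$
\beta=n^{1/(c+1)},\qquad \alpha=3\beta,\qquad s=5(c+1),\qquad q=s+2 .
$$

As $c$ is fixed, we may assume that $s\le\ln n$ and $\Delta^s\le n/4$. Apply Lemma 2.2 with this $q$, and call a link or an edge *crossing* if it joins different parts. We use two kinds of zones.

- For each crossing link $e$, its $c_e$ copies form a zone with bound $c_e$. This zone contributes at most $\beta^{-c_e}\le\beta^{-c}$ to the risk of a tree.
- For each part, we take the zones given by Theorem 3.1 for the induced graph, with bound $s$. There are at most $n^4$ such zones in all, and each contributes at most $(\Delta/\beta)^s=\Delta^sn^{-5}$. Together they contribute at most $1/4$.

Call a tree *short* if it has at most $\beta^c/4$ crossing edges, and *long* otherwise. Short trees have risk at most $1/2$. There are at most $2qn$ crossing edges, so by (2) the long trees have mass at most

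$$
\frac{2qn}{\beta^c/4}=8q\beta .
$$

Select trees by Lemma 2.3, and let $A$ be the total weight of their requests. The short trees contribute at most $2\alpha\,\mathbb E[A]$ to $w(x)$. Hence

$$
w(x)\le6\beta\,\mathbb E[A]+8q\beta\,w_{\max}. \tag{6}
$$

All selected requests can be served. A crossing link $e$ is used by at most $c_e$ selected trees, so we give these trees distinct copies of it. Inside each part, apply Theorem 3.1 to the sets of edges that the selected trees have in that part. We obtain edge-disjoint subgraphs, each connecting the ends of every edge of its original tree, and hence all terminals of its request.

The theorem now follows from (6) and Lemma 2.1. □

If the whole network is well connected, then no assumption on individual capacities is needed.

**Theorem 4.2** *Let $s$ be an integer with $1\le s\le\ln n$. If an undirected network contains $s+2$ spanning trees that together respect the capacities, then there is an algorithm of LP-ratio $n^{1/(s+1)}(\log n)^{O(s)}$.*

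**Proof:** Since $s+2\le n^2$, the multigraph $\widehat G$ has $s+2$ edge-disjoint spanning trees. Put $\beta=n^{1/(s+1)}$ and $\alpha=3\Delta\beta$.

Requests of weight at most $w_{\max}/n^2$ contribute at most $w_{\max}$ to $w(x)$. Divide the others into $O(\log n)$ classes, in each of which the weights differ by a factor of at most 2. Restrict $x$ to the class with the largest contribution, and let $X$ be its mass. It suffices to serve at least $z=X/(8\alpha)$ requests of this class, for then the LP-ratio is $O(\alpha\log n)$.

If $z\le1$, one request suffices. Otherwise apply Lemma 2.2 with $q=\lceil z\rceil\le2z$. Contract each part to a vertex and delete the loops. The resulting multigraph $H$ still has $s+2$ edge-disjoint spanning trees, and

$$
|E(H)|\le2qn\le \frac{Xn}{2\alpha}.
$$

Take the zones of Theorem 3.1 for $H$, with bound $s$. Each zone contributes at most $\beta^{-s}$ to the risk of a tree, and by (2) it meets trees of mass at most $\Delta$. Therefore

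$$
\sum_{k,T}x_k(T)\,r(T)\le\frac{Xn}{2\alpha}\,\Delta\,\beta^{-s}=\frac X6 .
$$

So the trees of risk at most $1/2$ have mass at least $2X/3$, and Lemma 2.3 selects at least $X/(3\alpha)\ge2z$ trees in expectation. It never selects more than $n^2$ trees. It therefore selects at least $q$ trees with probability at least $n^{-2}$. Repeat until this happens, and keep exactly $q$ of the trees.

Apply Theorem 3.1 to the edges that these trees have in $H$. Then give each of the $q$ requests its own spanning tree in every part. The resulting subgraphs are edge-disjoint and connect their requests. □

**Corollary 4.1** *For every fixed $\lambda\ge6$, undirected networks in which every cut has capacity at least $\lambda$ admit the LP-ratio $n^{1/(\lfloor\lambda/2\rfloor-1)}(\log n)^{O(\lambda)}$. If the minimum cut tends to infinity with $n$, however slowly, then the LP-ratio $n^{o(1)}$ is attained.*

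**Proof:** By the theorem of Tutte and Nash-Williams, we may take $s=\lfloor\lambda/2\rfloor-2$ in Theorem 4.2. For the second statement, take the smaller of this number and $\lfloor\sqrt{\ln n}\rfloor$. □

## 5 Integrality Gaps and Hardness

All our lower bounds use the clique constraints with which Chekuri and Khanna [9] proved the hardness of packing integer programs. Fix an integer $t\ge1$, and let $J$ be a graph on $K$ vertices. We say that a packing instance *encodes* $J$ if:

- its requests are the vertices of $J$, with unit weights;
- a set of requests can be served exactly when it contains no clique of $t+1$ vertices;
- $LP\ge K/(t+1)$.

When $J$ is complete, such an instance has integrality gap $\Omega(K)$.

**Lemma 5.1** *For fixed $t\ge1$ and $0<\eta<1$, it is NP-hard to find a vertex set of $J$ that contains no $(t+1)$-clique and whose size is within a factor $O(K^{1-\eta})$ of the maximum.*

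**Proof:** In a graph on $N$ vertices with no $(t+1)$-clique, an independent set of size $\Omega(N^{1/t})$ can be found in polynomial time. This is trivial for $t=1$. For $t>1$, recurse into the neighbourhood of a vertex of degree at least $N^{(t-1)/t}$, or use the greedy algorithm if there is no such vertex.

Suppose that the stated approximation is possible. If $J$ has an independent set of size at least $K^{1-\eta/2}$, we find a feasible set of size $\Omega(K^{\eta/2})$, and from it an independent set of size $\Omega(K^{\eta/(2t)})$. Otherwise a single vertex is a $K^{1-\eta/2}$-approximation to the maximum independent set. In both cases the ratio is $O(K^{1-\eta/(2t)})$. By [22], approximating the maximum independent set within $K^{1-\delta}$ is NP-hard for every $\delta>0$. □

Part (a) of the next theorem is the known star construction [9, 14]. We include it to show that Theorem 4.1 is tight.

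**Theorem 5.1** *In each of the following classes of undirected instances with unit weights, the worst-case integrality gap is $\Omega(n^{1/(t+1)})$, and approximation within $n^{1/(t+1)-\varepsilon}$ is NP-hard for every $\varepsilon>0$:*

*(a) stars with all capacities equal to a fixed $c$, where $t=c$;*

*(b) $\lambda$-edge-connected graphs with unit capacities, where $\lambda\ge2$ is fixed and $t=\lfloor\lambda/2\rfloor$.*

**Proof:** We use a network $\Gamma$ of constant size that can carry $t$ spanning trees but not $t+1$. In case (a), $\Gamma$ is one link of capacity $c$. In case (b), $\Gamma$ is the complete bipartite graph with $\lambda$ vertices on each side. It is $\lambda$-edge-connected, so it has $t$ edge-disjoint spanning trees. It does not have $t+1$, because

$$
(t+1)(2\lambda-1)\ge\tfrac12(\lambda+1)(2\lambda-1)>\lambda^2 .
$$

Take one copy of $\Gamma$ for each $(t+1)$-clique of $J$, and glue all copies at a common vertex. The resulting network belongs to the required class, and $n=O(K^{t+1})$. Request $k$ consists of the common vertex and all vertices of the copies whose cliques contain $k$.

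A tree for request $k$ contains a spanning tree of each of these copies, and it needs no other edge. Hence a set of requests can be served exactly when it contains no $(t+1)$-clique. Each copy is needed by $t+1$ requests, so serving every request to the extent $1/(t+1)$ is fractionally feasible. The instance encodes $J$, and both claims follow. □

In a directed network, a request has a root and a set of terminals, and it is served by an arborescence directed away from the root. Program (1) is otherwise unchanged. The following construction uses spheres in an integer grid. This idea goes back to Behrend [7], and it was used by Alon, Moitra and Sudakov [1] to construct large induced matchings.

**Theorem 5.2** *Fix $c\ge1$. For directed networks with all capacities at least $c$, the worst-case integrality gap lies between $n^{1/c}2^{-O(\sqrt{\log n})}$ and $O(n^{1/c})$. Approximation within $n^{1/c-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Both lower bounds hold with unit weights in acyclic networks with three layers.*

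**Proof:** Lemma 2.3 applies equally to arborescences. Apply it to an optimal fractional packing, with $\alpha=3(2n)^{1/c}$ and with the copies of each arc $e$ forming a zone of bound $c_e$. An arborescence has fewer than $n$ arcs, so its risk is at most $1/2$. This proves the upper bound.

For the lower bounds, let $t=c$, and identify the vertices of $J$ with distinct points of $\{1,\dots,M\}^d$. List each $(c+1)$-clique once as $Q=(a_0,\dots,a_c)$, in such a way that $a_0,a_1$ is a closest pair of its points in the Euclidean norm. Define the labels

$$
\begin{aligned}
u(Q)&=\big(a_0+a_1,\ \|a_0-a_1\|^2,\ a_2,\dots,a_c\big),\\
v(Q)&=\big(a_1-a_0,\dots,a_c-a_0,\ \|a_0\|^2,\dots,\|a_c\|^2\big).
\end{aligned}
$$

The first layer has a root $r_a$ for every vertex $a$ of $J$. The second and third layers have one vertex for every distinct label $u(Q)$ and $v(Q)$, respectively. For each $Q$ we include the arc $u(Q)\to v(Q)$ and the arcs $r_a\to u(Q)$ for $a\in Q$. All arcs have capacity $c$. Request $a$ has root $r_a$, and its terminals are the vertices $v(Q)$ with $a\in Q$. Counting the labels gives

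$$
n\le3\,(2M)^{dc}(dM^2)^{c+1}. \tag{7}
$$

We claim that for $a_i\in Q$, the only path from $r_{a_i}$ to $v(Q)$ passes through $u(Q)$. Any such path passes through $u(Q')$ for some clique $Q'=(a_0',\dots,a_c')$ with $v(Q')=v(Q)$. Since the differences agree, $a'_j=a_j+h$ for one vector $h$ and all $j$. Since the norms agree, $2\langle a_j,h\rangle=-\|h\|^2$ for all $j$. Hence $h$ is orthogonal to every difference of points of $Q$.

The arc $r_{a_i}\to u(Q')$ exists only if $a_i$ belongs to a clique with the label $u(Q')$. This leaves two cases. In the first, $a_i=a'_j$ for some $j\ge2$. Then $h=a_i-a_j$ is orthogonal to itself, so $h=0$. In the second, $\|2a_i-a'_0-a'_1\|=\|a'_0-a'_1\|$. By orthogonality this reads

$$
\|2a_i-a_0-a_1\|^2+4\|h\|^2=\|a_0-a_1\|^2 .
$$

On the other hand, $a_0,a_1$ is a closest pair, so the parallelogram law gives

$$
\|2a_i-a_0-a_1\|^2=2\|a_i-a_0\|^2+2\|a_i-a_1\|^2-\|a_0-a_1\|^2\ge\|a_0-a_1\|^2 .
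$$

Again $h=0$. Thus $Q'=Q$, and the claim holds.

The pair $(u(Q),v(Q))$ determines $Q$. By the claim, the arc $u(Q)\to v(Q)$ is therefore needed by exactly the $c+1$ requests in $Q$. An arc leaving $r_a$ is needed only by request $a$. Hence the instance encodes $J$.

For the hardness result, fix $d$ and let $M=\lceil K^{1/d}\rceil$. Then (7) gives $n=O(K^{c+(2c+2)/d})$, and Lemma 5.1 applies when $d$ is large enough in terms of $c$ and $\varepsilon$.

For the gap, let $M=2^d$ and let $J$ be complete on $K=2^{d^2}$ points. The gap is $\Omega(K)$, and the right side of (7) is $K^c2^{O(d)}$. Given $n$, take the largest $d$ for which this bound is at most $n$, and add unused vertices. Then $K\ge n^{1/c}2^{-O(\sqrt{\log n})}$. □

## 6 Multicast Routing and Wavelength Assignment

In the optical problem of [19], the network is undirected and there are $L$ wavelengths. Link $e$ has $c_{e,l}\ge0$ fibers on which wavelength $l$ is available. A served request receives one tree and one wavelength. The LP-relaxation is

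$$
\begin{array}{rll}
\max & \sum_k w_k\sum_l\sum_{T\in\mathcal T_k}x_k(T,l)&\\
\text{s.t.} & \sum_k\sum_{T\in\mathcal T_k:\,e\in T}x_k(T,l)\le c_{e,l}, & \text{for all } e \text{ and } l;\\
& \sum_l\sum_{T\in\mathcal T_k}x_k(T,l)\le1, & k=1,\dots,K;\\
& x\ge0. &
\end{array}\tag{8}
$$

We fill the wavelengths one after another, following the reduction of Awerbuch et al. [4]. LP-ratios in this section refer to (8).

**Theorem 6.1** *If every nonzero $c_{e,l}$ is at least a fixed $c$, then multicast routing and wavelength assignment has an algorithm of LP-ratio $O(n^{1/(c+1)})$. If on each wavelength every cut has capacity at least a fixed $\lambda\ge6$, then it has an algorithm of LP-ratio $n^{1/(\lfloor\lambda/2\rfloor-1)}(\log n)^{O(\lambda)}$. Neither ratio depends on $L$.*

**Proof:** Let $\rho$ be the ratio given by Theorem 4.1 or by Corollary 4.1, respectively. For $l=1,\dots,L$, run the corresponding algorithm with capacities $c_{e,l}$ on the set $R_l$ of requests not yet served. Let $A_l$ be the weight that it serves, and put $A=\sum_lA_l$.

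Fix an optimal solution $x^*$ of (8), of value $LP$, and write $p_{k,l}=\sum_Tx^*_k(T,l)$. Its restriction to wavelength $l$ and to the requests in $R_l$ is a fractional packing. Hence

$$
\rho\,\mathbb E[A_l\mid R_l]\ge\sum_{k\in R_l}w_k\,p_{k,l}.
$$

The set $R$ of requests that are never served is contained in every $R_l$. Summing over $l$ and using $\sum_lp_{k,l}\le1$, we obtain

$$
\rho\,\mathbb E[A]\ge\mathbb E\Big[\sum_{k\in R}w_k\sum_lp_{k,l}\Big]\ge LP-\mathbb E[A].
$$

The LP-ratio is therefore at most $\rho+1$. □

The lower bounds of Theorem 5.1 apply here as well, by taking $L=1$.

## 7 Conclusion

For every fixed minimum capacity $c$, the worst-case integrality gap of multicast tree packing in undirected networks is $\Theta(n^{1/(c+1)})$. Stars are thus the worst networks, up to a factor depending only on $c$. In directed networks the exponent rises to $1/c$.

For undirected networks with a fixed minimum cut $\lambda\ge6$, we have placed the exponent between $1/(\lfloor\lambda/2\rfloor+1)$ and $1/(\lfloor\lambda/2\rfloor-1)$, but we have not determined it exactly. The difference comes from the two extra spanning trees in Lemma 3.2. It also remains open whether the factor $(\log n)^{O(s)}$ in Theorem 4.2 can be replaced by a fixed power of $\log n$.
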